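# Scaling Analysis of Clustering Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze how large a sample must be before its optimal clustering into $k$ groups is reproduced by an independent sample. The analysis covers $k$-means and the exemplar-based cost of *Affinity Propagation* (AP). First we show that in dimension $d\le3$, for every smooth density bounded below on a regular support, samples of size $k\ll N\ll k^{4/d}$ give asymptotically uncorrelated quantization errors. No symmetry of the data or degeneracy of the optimum is needed. The same holds in the marginal dimension $d=4$ if $N/k$ diverges slowly enough. Next we show that the exponent is sharp for $d=1,2$: on an interval and on a honeycomb domain, the clustering is reproducible once $N\gg k^{4/d}\log^3k$. Finally we deduce that, below the threshold, the pooled exemplars of independent blocks spread out as renormalized AP assumes. With blocks of size proportional to $k$, a stability test recovers the number of separated clusters up to a constant factor.

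## 1 Introduction

A common way to validate a clustering, and to choose the number of clusters, is to repeat it on independent subsets of the data and compare the results [1, 2]. Furtlehner, Sebag and Zhang [3] turned this idea into a renormalization scheme for the AP algorithm of Frey and Dueck [4]. Blocks of data are clustered separately, and their exemplars are pooled and clustered again with a smaller penalty. If each true cluster has one exemplar per block, the pool collapses onto the cluster centers. If the true clusters are cut into many fragments, the pool is expected to fill them again.

This last statement is heuristic in [3], and the available theory seems to contradict it. For fixed $k$ and $N\to\infty$, the optimal centers converge whenever the population optimum is unique [5]. Ben-David, von Luxburg and Pál [6], and Ben-David, Pál and Simon [7], concluded that stability detects uniqueness of the optimum and not the correctness of $k$. Later refinements keep $k$ fixed [8] or assume a margin between the cells [9], and the survey [10] points out that the resulting picture breaks down when $k$ is large. For growing $k$, the lengths of the cells are understood on the line [11], and of order $k$ samples suffice for nearly optimal distortion in fixed dimension [12]. These results do not say whether two samples put their centers at the same places.

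We show that this question has its own scale,
$$N=k^{4/d}.$$
Below it, sampling noise alone makes fragmentation unstable, whether or not the population optimum is unique. In the plane, for instance, $k$ reproducible centers require of order $k^2$ points. Up to logarithms, this many points suffice for a suitable support.

The scaling argument is that of Larkin [13] and Imry and Ma [14] for disordered media. Aizenman and Wehr [15] made it rigorous for spin systems, and quantitative versions are in [16]. From these works we borrow the comparison of two opposite deformations with the fluctuations of the energy, and the use of large perturbations and many scales in the marginal dimension. Here the optimal structure is unknown and the only disorder is the sample, so we deform the sample itself by a flow that preserves its law. The converse rests on a quadratic form of the hexagon theorem [17, 18], of which other stability versions appear in [19, 20]. We combine it with geometric rigidity [21], as was done for crystallization in [22].

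Section 2 defines the model and its order parameter. Section 3 proves instability below the threshold, and Section 4 proves stability above it. Section 5 returns to renormalized AP and the number of clusters.

## 2 Optimal clustering of a random sample

### 2.1 Energy and hypotheses

Let $d\le4$, $k\ge4$ and $N=\lambda k$ with $\lambda\ge2$. We measure lengths in units of the typical distance between centers, so a distribution of unit size is first dilated by $k^{1/d}$. The sample $X=(x_1,\dots,x_N)$ is i.i.d. with law $\mu=k^{-1}f\,dx$ on a compact set $\Omega\subset\mathbb R^d$. Its intensity is $\nu=N\mu=\lambda f\,dx$.

With $\psi_C(x)=\operatorname{dist}(x,C)^2$, the optimal energy is
$$H(X)=\min_C\Big[\sum_{i=1}^N\psi_C(x_i)+\pi(|C|)\Big].\tag{2.1}$$
The centers are either *exemplars*, $C\subset X$, or *free*, $C\subset\mathbb R^d$. The term $\pi$ is either the hard constraint $|C|\le k$ or a penalty $\lambda\gamma|C|$. Unless stated otherwise, the results hold for all four variants. Free centers with the constraint give $k$-means. Exemplars with the penalty give the cost of AP, with reduced penalty $s=\gamma k^{-1-2/d}$ in the original units.

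We fix a constant $\kappa$, take $\gamma\in[1/\kappa,\kappa]$, and use two hypotheses.

- **(H1)**: $\operatorname{diam}\Omega\le\kappa k^{1/d}$ and $1/\kappa\le f\le\kappa$ on $\Omega$. Moreover $|\Omega\cap B(x,\rho)|\ge\rho^d/\kappa$ for $x\in\Omega$ and $\rho\le k^{1/d}$.
- **(H2)**: for some length $L$, the function $f$ is $C^2$ in the interior of $\Omega$, with $|\nabla f|\le\kappa/L$ and $|\nabla^2f|\le\kappa/L^2$. Moreover $\mu\{x:\operatorname{dist}(x,\Omega^c)\le\rho\}\le\kappa\rho/L$ for all $\rho>0$.

Consider any fixed density that is positive and $C^2$ on finitely many disjoint convex bodies and zero elsewhere. After dilation it satisfies both hypotheses, with $L=k^{1/d}$ and $\kappa$ independent of $k$.

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$ and $p$.

### 2.2 The overlap

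Let $\hat C$ be a minimizer in (2.1), with ties broken by a measurable rule that ignores the order of the points. Let $c(x)$ be the point of $\hat C$ nearest to $x$, and let $\psi=\psi_{\hat C}$. Define
$$b(x)=\mathbb E[x-c(x)],\qquad q=\frac{\int|b|^2d\mu}{\mathbb E\int\psi\,d\mu}\in[0,1].$$
If $c'$ comes from an independent sample and $x\sim\mu$, then $q$ is the normalized overlap of the errors $x-c(x)$ and $x-c'(x)$. Equivalently,
$$\mathbb E\int|c-c'|^2d\mu=2(1-q)\,\mathbb E\int\psi\,d\mu.\tag{2.2}$$
We call the clustering *pinned* if $q\to1$ and *floating* if $q\to0$. In the floating case, the average center assigned to a point is asymptotically the point itself.

### 2.3 Local estimates

Let $X^{i\to x}$ denote the sample with $x_i$ replaced by $x$.

**Proposition 2.1.** *Assume (H1). Let $Q$ be a cube of the unit grid that meets $\Omega$, and let $p<\infty$.*

*(a) We have $|\hat C|\lesssim k$ and $\|\sup_Q\psi\|_p\lesssim1$, also conditionally on $x_1$. Moreover $\mathbb E\int\psi\,d\mu\asymp1$, and $|b|\lesssim1$ on $\Omega$.*

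*(b) Let $M_Q$ be the sum of $2+\psi(x_i)$ over all $i$ with $x_i\in Q$ or $c(x_i)\in Q$. Then $\|M_Q\|_p\lesssim\lambda$.*

*(c) Let $h$ be bounded by $1$ and $1$-Lipschitz, with support meeting at most $V$ such cubes. Then*
$$\Big\|\sum_ih(x_i)\psi(x_i)-\int h\psi\,d\nu\Big\|_2\lesssim V\lambda^{1-1/(d+2)}.$$

*(d) Suppose that $\Omega$ contains all points within distance $1$ of $Q$. For $x\in\Omega$ and $x_i\in Q$,*
$$H(X^{i\to x})\le H(X)+\psi(x)-\psi(x_i)+\zeta_i(x),\tag{2.3}$$
*where $\zeta_i\ge0$. The norm $\|\sum_{x_i\in Q}\zeta_i(x)\|_2$ is $O(\sqrt\lambda)$ for $d\le3$ and $O(\sqrt{\lambda\log\lambda})$ for $d=4$.*

*Proof.* This is done in Appendix A. ∎

## 3 The floating phase

### 3.1 Basic scaling

The following heuristic explains the exponent. Shift the centers in a ball of radius $r$ by one unit, and let the shift die out over a distance $r$. The strain is $1/r$, so the elastic cost is about $\lambda r^{d-2}$. Sampling noise changes the energy by about $\sqrt{\lambda r^d}$. For $d<4$ the noise wins once $r$ exceeds the *Larkin length* $\lambda^{1/(4-d)}$.

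**Proposition 3.1.** *There is a length $\xi$, equal to $\lambda^{1/(4-d)}$ for $d\le3$ and depending only on $\lambda,\kappa$ for $d=4$, with the following property. Assume (H1). Let $B(z,r)\subset\Omega$ be a ball on which $f$ is $C^2$, with $|\nabla f|\le\kappa/r$ and $|\nabla^2f|\le\kappa/r^2$. Then*
$$r^{-d}\int_{B(z,r/4)}|b(x)|\,dx\lesssim(\xi/r)^{1/4}+\lambda^{-1/24}.$$

Our main result follows from this local statement.

**Proposition 3.2.** *Under (H1) and (H2),*
$$q\lesssim(\xi/L)^{1/4}+\lambda^{-1/24}.\tag{3.1}$$
*In particular, let $L=k^{1/d}$. For $d\le3$,*
$$q\to0\qquad\text{whenever}\qquad k\ll N\ll k^{4/d}.$$
*For every $d\le4$, we have $\lim_{\lambda\to\infty}\limsup_{k\to\infty}q=0$.*

*Proof.* Put $r(x)=\min(L,\operatorname{dist}(x,\Omega^c))$. By Besicovitch's theorem, a subfamily of the balls $B(x,r(x)/4)$ covers the interior of $\Omega$ with bounded overlap. On each ball, $r(\cdot)$ varies by a bounded factor. Propositions 2.1(a) and 3.1 give
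$$q\lesssim\int|b|\,d\mu\lesssim\int(\xi/r(x))^{1/4}d\mu+\lambda^{-1/24}.$$
By (H2), the last integral is $O((\xi/L)^{1/4})$. For $d\le3$ and $L=k^{1/d}$, we have $(\xi/L)^{4-d}=N/k^{4/d}$. ∎

The rest of this section proves Proposition 3.1.

### 3.2 Deformation of the sample

Since $|b|\lesssim1$, we may assume that $r$ exceeds a large constant and, for $d\le3$, that $r\ge\xi$. For $d=1$ we may also assume $r\le\sqrt\lambda$. Larger intervals are then handled by applying the result to subintervals of radius $\sqrt\lambda/2$, for which $(\xi/r)^{1/4}\asymp\lambda^{-1/24}$.

Write $B_\alpha=B(z,\alpha r)$, let $\langle\cdot\rangle_\alpha$ be the $\nu$-average over $B_\alpha$, and set
$$S=\sqrt{\lambda r^d},\qquad t_0=\lambda^{-1/12}.$$

**The flow.** Let $0\le h\le1$ be smooth, equal to $1$ on $B_{1/2}$ and supported in $B_{3/4}$, with derivatives of order $j\le3$ bounded by $O(r^{-j})$. It suffices to bound $b\cdot e$ for the first coordinate vector $e$. For $d\ge2$ define
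$$v=f^{-1}(\partial_2\Psi,-\partial_1\Psi,0,\dots),\qquad\Psi(x)=(x^{(2)}-z^{(2)})h(x).$$
For $d=1$ put $v=h/f$. Let $T_t$ be the flow of $v$.

For $d\ge2$ we have $\operatorname{div}(fv)=0$, so $T_t$ preserves $\mu$. In every dimension $v=e/f$ on $B_{1/2}$. Thus for $|t|\le1$ the flow maps $B_{1/4}$ into $B_{1/2}$, preserves $\mu$ there, and moves these points parallel to $e$ by a distance of order $|t|$.

The Lipschitz constants of $v$ and $(v\cdot\nabla)v$ are $O(r^{-1})$ and $O(r^{-2})$. Grönwall's inequality and Taylor's formula give, for $|t|\le r$,
$$\psi_t(x):=|T_tx-T_tc(x)|^2=\psi(x)+t\dot\psi(x)+O(t^2r^{-2})\psi(x),$$
where $|\dot\psi|\lesssim\psi/r$. Also $\psi_t(x)=\psi(x)$ unless $x$ or $c(x)$ lies in $B_{3/4}$. Let $M$ be the sum of $M_Q$ over the cubes meeting $B_{3/4}$. Then
$$\sum_i(\psi_t-\psi)(x_i)=t\sum_i\dot\psi(x_i)+O(t^2r^{-2})M,\qquad\|M\|_p\lesssim S^2.\tag{3.2}$$
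The centers $T_t\hat C$ are allowed for the sample $T_tX$. Hence (3.2) bounds $H(T_tX)-H(X)$ from above.

**Fluctuations of the energy.** Let $\mathcal G$ record which indices fall in $B_{3/4}$, together with the positions of all other points. Given $\mathcal G$, the points in $B_{3/4}$ are i.i.d. Take an independent $x\sim\mu(\cdot\mid B_{3/4})$. The Efron–Stein inequality [23] and Proposition 2.1(a,d) give
$$\|H-\mathbb E[H\mid\mathcal G]\|_2^2\le\mathbb E\sum_{x_i\in B_{3/4}}\big(H(X^{i\to x})-H(X)\big)_+^2\lesssim S^2,\tag{3.3}$$
with an extra factor $\log\lambda$ if $d=4$.

**The one-point function.** Put
$$G(x)=\mathbb E[H\mid x_1=x],\qquad u(x)=\mathbb E\psi(x),$$
and let $\bar G,\bar u$ be their averages against $h\,d\nu$. Multiply (2.3) by $h(x_i)$, sum over $i$ and take expectations:
$$(G(x)-\bar G)\int h\,d\nu\le\mathbb E\sum_ih(x_i)\big[\psi(x)-\psi(x_i)+\zeta_i(x)\big].$$
By Cauchy–Schwarz, the first term on the right is $u(x)\int h\,d\nu+O(S)$. Proposition 2.1(c,d) controls the other two. Since $\int h\,d\nu\asymp S^2$, the function $(G-\bar G)-(u-\bar u)$ is bounded above by $O(\lambda^{-1/6})$. Its average against $h\,d\nu$ is zero, so
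$$\big\langle|(G-\bar G)-(u-\bar u)|\big\rangle_{1/2}\lesssim\lambda^{-1/6}.\tag{3.4}$$

Assigning $x+\sigma e$ to the center $c(x)$ shows that
$$u(x+\sigma e)\le u(x)+2\sigma\,b(x)\cdot e+\sigma^2.$$
Apply this with $x+\sigma e=T_{\pm t_0}x$, taking the sign opposite to that of $b(x)\cdot e$. With (3.4), we obtain
$$\langle|b\cdot e|\rangle_{1/4}\lesssim t_0+\frac1{t_0}\sum_\pm\big\langle|G\circ T_{\pm t_0}-G|\big\rangle_{1/4}.\tag{3.5}$$
It remains to show that $G$ is nearly invariant under the flow.

### 3.3 Dimensions one to three

Let $\varepsilon=(\xi/r)^{1/4}\le1$. For $t_0\le|t|\le1/\varepsilon$, we couple $X$ to a sample $Y^t=(y_i)$ with three properties.

1. The pairs $(x_i,y_i)$ are i.i.d., $y_i$ has law $\mu$, and $(Y^t,X)$ has the law of $(X,Y^{-t})$.
2. We have $y_i=x_i$ unless both points lie in $B_{3/4}$. If $|t|\le1$ and $x_i\in B_{1/4}$, then $y_i=T_tx_i$.
3. There is a function $F(X)$, not depending on $t$, such that
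$$D_t:=H(Y^t)-H(X)\le tF+Z_t,\qquad\|Z_t\|_2\lesssim S\varepsilon|t|.\tag{3.6}$$

For $d=2,3$, take $Y^t=T_tX$. Then (3.6) follows from (3.2), because $S/r^2=(\xi/r)^{(4-d)/2}\le\varepsilon^2$. On the line no nontrivial compactly supported flow preserves $\mu$, and the coupling is constructed in Appendix B.

By properties 1 and 2, $H(X)$ and $H(Y^t)$ have the same conditional expectation given $\mathcal G$. Hence $\|D_t\|_2\lesssim S$ by (3.3). Using (3.6) at the two long times $t=\pm1/\varepsilon$ gives
$$|F|\le\varepsilon\sum_\pm\big(|D_{\pm1/\varepsilon}|+|Z_{\pm1/\varepsilon}|\big),\qquad\text{so}\qquad\|F\|_2\lesssim S\varepsilon.$$

Now use (3.6) at the short times $t=\pm t_0$. It gives $\|(D_t)_+\|_2\lesssim S\varepsilon t_0$. Since $-D_t$ has the law of $D_{-t}$, the same bound holds for $\|D_t\|_2$.

The conditional expectation of $D_t$ given $(x_i,y_i)$ is $G(y_i)-G(x_i)$. These $N$ projections are centered and independent. Bessel's inequality therefore gives
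$$\int_{B_{1/4}}(G\circ T_t-G)^2d\nu\le N\,\mathbb E\big(G(y_1)-G(x_1)\big)^2\le\|D_t\|_2^2\lesssim S^2\varepsilon^2t_0^2.$$
As $\nu(B_{1/4})\asymp S^2$, inequality (3.5) yields $\langle|b\cdot e|\rangle_{1/4}\lesssim t_0+\varepsilon$. This proves Proposition 3.1 for $d\le3$. ∎

### 3.4 The marginal dimension

Let $d=4$ and fix $\lambda$. We show that the averages on the right of (3.5) tend to zero as $r\to\infty$, uniformly under the hypotheses. One can then take for $\xi$ any radius beyond which they are at most $t_0^2$.

Put $\theta=G\circ T_{t_0}+G\circ T_{-t_0}-2G$, and fix a large number $\tau$. Let $A$ be a ball centered in $B_{1/3}$, with radius $\rho$ between $\rho_0(\tau)$ and $r/8$. Let $A^\circ$ be the concentric ball of radius $\rho/4$. Construct a flow $T^A$ in $A$ as in Section 3.2, and put
$$S_A=\sqrt\lambda\,\rho^2,\qquad\Gamma_A=H(T^A_{t_0}X)+H(T^A_{-t_0}X)-2H(X).$$
Then $\mathbb E\Gamma_A=0$. The function $\mathbb E[\Gamma_A\mid x_1=x]$ is supported in $A$, has mean zero, and equals $\theta$ on $A^\circ$.

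Let $\phi_A=\mathbf 1_{A^\circ}\operatorname{sign}\theta-a\mathbf 1_A$, with $a$ chosen so that $\int\phi_A\,d\nu=0$. Define $W_A$ by
$$\prod_i\Big(1+\frac{\tau\phi_A(x_i)}{S_A}\Big)=1+\frac\tau{S_A}\sum_i\phi_A(x_i)+W_A.$$
For $\rho_0$ large, this product is the likelihood ratio of another i.i.d. sample, whose law satisfies (H1) with constant $2\kappa$. The linear terms of (3.2) cancel in $\Gamma_A$. By Proposition 2.1(b), the expectation of $\Gamma_A$ under the new law is thus at most $O(\lambda\rho^2)=O(\sqrt\lambda S_A)$. Consequently
$$\tau\int_{A^\circ}|\theta|\,d\nu\le O(\sqrt\lambda)S_A^2-S_A\,\mathbb E[H\widetilde W_A],\tag{3.7}$$
where $\widetilde W_A=W_A\circ T^A_{t_0}+W_A\circ T^A_{-t_0}-2W_A$. The flow $T^A$ preserves the conditional law given $\mathcal G$, so $\mathbb E[\widetilde W_A\mid\mathcal G]=0$.

Suppose $W,W'$ are built as above from centered functions $\phi,\phi'$ supported in $A,A'$. Then
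$$\mathbb E[WW']=(1+y/N)^N-1-y,\qquad y=\frac{\tau^2}{S_AS_{A'}}\int\phi\phi'd\nu.$$
This also covers the compositions with the flows. Thus $\mathbb E[\widetilde W_A\widetilde W_{A'}]$ vanishes for disjoint balls, and is $O_\tau(S_{A'}^2/S_A^2)$ when $A'$ is the smaller ball.

At each of the $J$ available dyadic radii, choose balls $A$ with bounded overlap such that the $A^\circ$ cover $B_{1/3}$. A ball $A$ meets $O(S_A^2/S_{A'}^2)$ balls $A'$ of any given smaller or equal radius. Summing the resulting geometric series,
$$\Big\|\sum_AS_A\widetilde W_A\Big\|_2^2=O_\tau\Big(\sum_AS_A^2\Big)=O_\tau(JS^2).$$
Sum (3.7) over $A$, and use Cauchy–Schwarz with (3.3). This gives
$$\langle|\theta|\rangle_{1/3}\le O(\sqrt\lambda/\tau)+O_{\tau,\lambda}(J^{-1/2}).$$
Letting $r\to\infty$ and then $\tau\to\infty$ shows that $\langle|\theta|\rangle_{1/3}\to0$.

Finally, for $t=\pm t_0$ and any fixed integer $j$,
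$$|G\circ T_t-G|\le\frac1j|G\circ T_{jt}-G|+\sum_{i=1}^{j-1}|\theta\circ T_{it}|.$$
By (3.4) and $u\lesssim1$, the first term on the right has average $O(1/j)$ over $B_{1/4}$. Let $r\to\infty$ and then $j\to\infty$. ∎

## 4 The pinned phase

Let $\Lambda$ be $\mathbb Z$ for $d=1$, and the triangular lattice with cells of area $1$ for $d=2$. Take a basis $(e_a)$ of shortest vectors and let
$$k=n^d,\qquad C_*=\Big\{\sum_aj_ae_a:0\le j_a<n\Big\}.$$
Let $\Omega$ be the union of the lattice Voronoi cells centered in $C_*$, and take $f=1$. Thus $\Omega$ is an interval, or a rhombic patch of regular hexagons. In the penalized variants we take $\gamma=\gamma_d$, where $\gamma_1=1/6$ and $\gamma_2=5/(18\sqrt3)$.

These distributions satisfy (H1) and (H2) with $L=n$ and an absolute $\kappa$. They are therefore floating for $k\ll N\ll k^{4/d}$. Let $c_*(x)$ be the point of $C_*$ nearest to $x$.

**Proposition 4.1.** *For these distributions, if $k\to\infty$ and $N\gg k^{4/d}\log^3k$, then $\mathbb E\int|c-c_*|^2d\mu\to0$. In particular $q\to1$.*

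The proof uses a deterministic estimate. Fix a large constant $K$. Call $C$ *admissible* if it lies in the convex hull of $\Omega$, has at most $Kk$ points, and satisfies $\psi_C\le K$ on $\Omega$. Define
$$\mathcal E(C)=\int_\Omega(\psi_C-\psi_{C_*})\,dx+\gamma_d(|C|-k),\qquad\mathcal E_0=n^{d-2}.$$
An *$\ell$-mosaic* is a function that equals $\psi_{\Lambda'}$ on each cube of the grid of side $\ell$, for some isometric copy $\Lambda'$ of $\Lambda$ depending on the cube.

**Proposition 4.2.** *For admissible $C$ we have $\mathcal E(C)\ge0$, and the following hold.*

*(i) For each $1\le\ell\le n$ there is an $\ell$-mosaic $w_\ell$ with $\int_\Omega(\psi_C-w_\ell)^2dx\lesssim\ell^2\mathcal E(C)$.*

*(ii) Along any sequence with $n\to\infty$ and $\mathcal E(C)=o(\mathcal E_0)$, the nearest-point map of $C$ differs from $c_*$ by $o(1)$ in $L^2(\mu)$.*

*Proof.* This is done in Appendix C. ∎

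*Proof of Proposition 4.1.* Put $\mathbb G(w)=\lambda^{-1}\sum_iw(x_i)-\int_\Omega w\,dx$. For $|w|\lesssim1$, Bernstein's inequality [23] gives, with probability at least $1-2e^{-y}$,
$$|\mathbb G(w)|\lesssim\|w\|_{L^2(\Omega)}\sqrt{y/\lambda}+y/\lambda.\tag{4.1}$$

For each dyadic $\ell\le n$, the $\ell$-mosaics have a $k^{-3}$-net in the uniform norm on $\Omega$, of log-cardinality $O(k\ell^{-d}\log k)$. The functions $\psi_C$ with $C$ admissible have such a net of log-cardinality $O(k\log k)$, which we place before the level $\ell=1$. Apply (4.1) to all differences of elements of consecutive nets, and to all elements of the last net. Taking for $y$ a large multiple of $k\ell^{-d}\log k$, all these bounds hold simultaneously with probability tending to one.

Expand an admissible $\psi_C$ along the net approximations of $w_1,w_2,w_4,\dots$. By (i), the difference at level $\ell$ has $L^2(\Omega)$ norm $O(\ell\sqrt{\mathcal E(C)+\mathcal E_0})$. The last function obeys the same bound, since $\sqrt k=n\sqrt{\mathcal E_0}$. There are $O(\log k)$ levels, and $\ell^{1-d/2}\sqrt k\le n$. Hence
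$$|\mathbb G(\psi_C)|\lesssim n\sqrt{\frac{(\mathcal E(C)+\mathcal E_0)\log^3k}\lambda}+\frac{k\log k}\lambda+k^{-2}.$$
The assumption on $N$ says that $n^2\log^3k/\lambda=o(\mathcal E_0)$. Therefore, uniformly over admissible $C$,
$$|\mathbb G(\psi_C)|\le o(1)\,\big(\mathcal E(C)+\mathcal E_0\big).\tag{4.2}$$

With probability tending to one, every lattice cell contains at least $\lambda/2$ sample points. Then $\hat C$ is admissible, by (A.1) below. Let $C'$ consist of the sample point nearest to each point of $C_*$ within its cell. This set is admissible and is allowed in all four variants.

Each lattice point is the centroid of its cell, so $\mathcal E(C')$ is at most the sum of the squared displacements. This sum is of order $k\lambda^{-2/d}=o(\mathcal E_0)$ in probability. Optimality gives
$$\mathcal E(\hat C)\le\mathcal E(C')+\mathbb G(\psi_{C'})-\mathbb G(\psi_{\hat C}).$$
By (4.2), $\mathcal E(\hat C)=o(\mathcal E_0)$ in probability. Part (ii) and the moment bounds of Proposition 2.1(a) give the first assertion. The second follows from (2.2). ∎

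## 5 Renormalization and the number of clusters

Throughout this section we assume (H1) and (H2).

**Disagreement of the partitions.** Draw $x$ from $\mu$, and draw $x'$ from $\mu$ conditioned on the cell of $\hat C$ containing $x$. Let $c'$ come from an independent sample.

**Proposition 5.1.** *There is $q_0(\kappa)>0$ such that $q\le q_0$ implies $\mathbb P(c'(x)\ne c'(x'))\ge q_0$.*

*Proof.* There are $O(k)$ cells and $\mu$ has density $O(1/k)$. Thus $\mathbb P(|x-x'|\le\rho)\lesssim\rho^d$, and $\mathbb E|x-x'|\gtrsim1$. Both points have law $\mu$, and
$$\mathbb E[c'(x)-c'(x')\mid x,x']=x-x'-b(x)+b(x').$$
Since $\int|b|\,d\mu\lesssim\sqrt q$, we get $\mathbb E|c'(x)-c'(x')|\gtrsim1$ for small $q$. The second moment is $O(1)$ by Proposition 2.1(a). Cauchy–Schwarz concludes the proof. ∎

**The pooled exemplars.** Let $\bar\mu$ be the law of $c(x)$, with both $X$ and $x\sim\mu$ random. It describes the pool of centers from infinitely many blocks, each weighted by the mass of its cell.

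**Proposition 5.2.** *Consider a sequence along which $q\to0$ and $L\to\infty$. If finite deterministic sets $Z$ satisfy $\int\psi_Z\,d\bar\mu\to0$, then $|Z|/k\to\infty$.*

*Proof.* Suppose that $|Z|/k$ is bounded along a subsequence. By averaging over $x_0\sim\mu$, we can choose $x_0$ so that $B(x_0,1)\subset\Omega$, the sum $\sum_{z\in Z}e^{-|z-x_0|}$ stays bounded, and
$$\int_{B(x_0,1)}\big(|b(x)|+\mathbb E\psi_Z(c(x))\big)dx\to0.$$
Translate $x_0$ to the origin. Along a further subsequence, $Z$ converges locally to a locally finite set $Z_\infty$, and $\hat C$ converges in law, for local convergence of closed sets, to a random closed set. The latter is nonempty by Proposition 2.1(a). Let $c_\infty$ be its nearest-point map.

In a Skorokhod representation, $c(x)\to c_\infty(x)$ wherever the limiting nearest point is unique, hence almost everywhere. Uniform integrability and Fatou's lemma give, for almost every $x$ in the unit ball,
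$$\mathbb Ec_\infty(x)=x,\qquad c_\infty(x)\in Z_\infty\quad\text{a.s.}$$
On this ball, $c_\infty$ is therefore the nearest-point map of a finite subset of $Z_\infty$. Its divergence is a nonnegative measure carried by the countably many bisector hyperplanes of $Z_\infty$. The same is then true of the divergence of $\mathbb Ec_\infty$. But that divergence is $d$ times Lebesgue measure, a contradiction. ∎

With infinitely many blocks, the second stage of renormalized AP minimizes $\int\psi_Z\,d\bar\mu+\gamma'|Z|/k$, where $\gamma'$ is of order $\lambda^{-2/d}$ [3]. Comparison with a fine net shows that the minimum tends to zero with $\gamma'$. So for $d\le3$, $L=k^{1/d}$ and $k\ll N\ll k^{4/d}$, the numbers of clusters at the two stages satisfy $n_2/n_1\to\infty$. This is the signature of fragmentation predicted in [3].

In the regime of Proposition 4.1, by contrast, the pool collapses onto $k$ points although the data form a single uniform cluster. In these examples the change occurs at $s\approx N^{-(d+2)/4}$, up to logarithms. This value depends on the block size and is unrelated to the penalty at which true clusters begin to split.

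**Counting clusters.** The block size should therefore be tied to $k$. Fix an integer $\lambda$, use the hard constraint with blocks of size $N=\lambda k$, and set
$$\hat k=\sup\{k\ge4:q\ge1/2\}.$$
Consider a mixture of $n^*\ge4$ clusters with equal weights and convex supports. Assume that (H1) and (H2) hold with $L=(k/n^*)^{1/d}$. Assume also that each cluster lies within distance $R\le\kappa L$ of its mean, and that the means are more than $12R$ apart. By scaling, these conditions do not depend on $k$.

**Proposition 5.3.** *If $\lambda\ge\lambda_0(\kappa)$, then $n^*\le\hat k\lesssim\xi^dn^*$. The ratio $\hat k/n^*$ is thus bounded independently of $n^*$.*

*Proof.* For large $\lambda$, inequality (3.1) shows that $q\ge1/2$ forces $L\lesssim\xi$. This is the upper bound.

Now take $k=n^*$, so that $R\asymp1$. Let $m(x)$ be the mean of the cluster containing $x$. Compare $\hat C$ with the sample points nearest to the means, which lie at distances of order $\lambda^{-1/d}$ in every $L^p$. Proposition 2.1(c) with $h=1$ gives
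$$\mathbb E\int\big(\psi(x)-|x-m(x)|^2\big)d\mu\le O(\lambda^{-1/6}).$$

Call a cluster *missed* if no center lies within $4R$ of its mean. Its excess per unit mass is then at least $8R^2$. Any other cluster is served only by centers within $6R$ of its mean $m$. If there is exactly one such center $c$, the excess is $|c-m|^2$. If there are several, the excess is at least $-R^2$. Clusters of this last kind are no more numerous than the missed ones, since there are at most $n^*$ centers.

So the expected proportion of clusters that are missed or have several centers is $O(\lambda^{-1/6})$. The other clusters contribute $O(\lambda^{-1/6})$ to $\mathbb E\int|c-m|^2d\mu$. Cauchy–Schwarz and Proposition 2.1(a) now give $\mathbb E\int|c-m|^2d\mu\lesssim\lambda^{-1/12}$. By (2.2), $q\ge1/2$ for large $\lambda$. ∎

## 6 Discussion and perspectives

The fixed-$k$ theory of [6, 7] and the picture of [3] correspond to different orders of limits. If $N\to\infty$ first, any unique optimum is pinned. If $k\to\infty$ first, at a large fixed number of points per center, fragmentation floats in every dimension $d\le4$. On the line and in the plane, the exponent $4/d$ in the condition for floating cannot be improved.

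Several questions remain open. The matching upper bound is proved for particular supports and has a gap of $\log^3k$. For $d=3$ we prove only the floating side, and the optimal arrangement of centers is itself unknown there. For $d\ge5$ the scaling argument suggests a pinned phase at fixed large $\lambda$, but we have no proof. Hypothesis (H1) excludes Gaussian tails. Finally, the results concern exact minimizers of the energy, and it would be useful to know whether the message-passing dynamics of AP has the same Larkin length.

## References

[1] A. Ben-Hur, A. Elisseeff, I. Guyon. A stability based method for discovering structure in clustered data. *Pacific Symposium on Biocomputing*, 2002.

[2] T. Lange, V. Roth, M. Braun, J. Buhmann. Stability-based validation of clustering solutions. *Neural Computation* 16, 2004.

[3] C. Furtlehner, M. Sebag, X. Zhang. Scaling analysis of affinity propagation. arXiv:0910.1800.

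[4] B. Frey, D. Dueck. Clustering by passing messages between data points. *Science* 315, 2007.

[5] D. Pollard. Strong consistency of $k$-means clustering. *Ann. Statist.* 9, 1981.

[6] S. Ben-David, U. von Luxburg, D. Pál. A sober look at clustering stability. *COLT*, 2006.

[7] S. Ben-David, D. Pál, H. U. Simon. Stability of $k$-means clustering. *COLT*, 2007.

[8] O. Shamir, N. Tishby. Stability and model selection in $k$-means clustering. *Machine Learning* 80, 2010.

[9] C. Levrard. Quantization/clustering: when and why does $k$-means work? arXiv:1801.03742.

[10] U. von Luxburg. Clustering stability: an overview. arXiv:1007.1075.

[11] M. A. Wong. Asymptotic properties of univariate sample $k$-means clusters. *J. Classification* 1, 1984.

[12] Optimal rates for learning $k$-means. arXiv:2612.45100.

[13] A. I. Larkin. Effect of inhomogeneities on the structure of the mixed state of superconductors. *Sov. Phys. JETP* 31, 1970.

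[14] Y. Imry, S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.* 35, 1975.

[15] M. Aizenman, J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.* 130, 1990.

[16] P. Dario, M. Harel, R. Peled. Quantitative disorder effects in low-dimensional spin systems. *Comm. Math. Phys.* 405, 2024.

[17] L. Fejes Tóth. *Lagerungen in der Ebene, auf der Kugel und im Raum*. Springer, 1953.

[18] D. J. Newman. The hexagon theorem. *IEEE Trans. Inform. Theory* 28, 1982.

[19] P. M. Gruber. Optimal configurations of finite sets in Riemannian 2-manifolds. *Geom. Dedicata* 84, 2001.

[20] D. Bourne, M. Peletier, F. Theil. Optimality of the triangular lattice for a particle system with Wasserstein interaction. *Comm. Math. Phys.* 329, 2014.

[21] G. Friesecke, R. James, S. Müller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.* 55, 2002.

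[22] F. Theil. A proof of crystallization in two dimensions. *Comm. Math. Phys.* 262, 2006.

[23] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Proof of Proposition 2.1

**(a)** Cover $\Omega$ by at most $k$ cubes of side $O(1)$ and choose one sample point in each occupied cube. This gives $H\lesssim N$, and hence $|\hat C|\lesssim k$.

We claim that adding a sample point to $\hat C$ lowers $\sum_i\psi(x_i)$ by at most $O(\lambda)$. With a penalty, this follows from optimality. With the constraint, it is clear if $|\hat C|<k$ or if some center serves no point.

Otherwise, more than $k/2$ centers each serve at most $4\lambda$ points and contribute at most $4H/k$ to the energy. They lie in the convex hull of $\Omega$, so two of them are at distance $O(1)$. Reassigning the points of one to the other frees a center at cost $O(\lambda)$. This cost can only decrease when a new center is present, and the claim follows by optimality.

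For $x\in\Omega$, let $R(x)$ be the distance to its $\lceil\lambda\rceil$-th nearest sample point. If $D=\sqrt{\psi(x)}\ge3R$, making one of these points a center gains at least
$$\lambda\big((D-R)^2-4R^2\big)\ge\lambda(D-3R)^2.$$
Therefore
$$\sqrt{\psi(x)}\le3R(x)+O(1).\tag{A.1}$$
By (H1) and Chernoff's bound, $R(x)$ has a uniform exponential tail, even if $x_1$ is ignored. So does $D_Q=\sup_Q\sqrt\psi$, which gives the upper bounds. For the lower bound, balls of a small fixed radius around $O(k)$ centers carry less than half of the mass.

**(b)** Let $N_{Q'}$ count the sample points in the unit cube $Q'$, so that $\|N_{Q'}\|_p\lesssim\lambda$. We have
$$M_Q\le\sum_{Q'}N_{Q'}(2+D_{Q'}^2)\,\mathbf 1\{D_{Q'}\ge\operatorname{dist}(Q,Q')\}.$$
Apply the inequalities of Minkowski and Hölder, with the exponential tail of $D_{Q'}$.

**(c)** Divide each $Q$ into cubes of side $a\asymp\lambda^{-1/(d+2)}$. On each of them, $h\psi$ is at most $D_Q^2$ in absolute value and oscillates by $O(a(1+D_Q^2))$. The number of points in a small cube has mean $O(\lambda a^d)$. Its centered $L^4$ norm is $O(\sqrt{\lambda a^d})=O(\lambda a^{d+1})$. Each small cube thus contributes $O(\lambda a^{d+1})$ in $L^2$, and there are at most $Va^{-d}$ of them.

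**(d)** Keeping $\hat C$ proves (2.3) with $\zeta_i=0$, unless $x_i$ is an exemplar. Let $\delta$ be the supremum, over points within distance $1$ of $Q$, of the distance to the second nearest sample point. A covering argument and (H1) give $\|\delta\|_p\lesssim(\log\lambda/\lambda)^{1/d}$.

Let $x_i\in Q$ be an exemplar, serving a set $I$ of points with mean $\bar x$. We replace it by another sample point $y$ with $|y-x_i|\le2\delta$.

Suppose first that $\delta<1$. By optimality, the open ball centered at $\bar x$ and passing through $x_i$ contains no sample point. It contains a ball of radius $\min(1,|x_i-\bar x|)$ tangent at $x_i$, so $|x_i-\bar x|\le\delta$. Choose $y\ne x_i$ within $\delta$ of $\bar x$. The cost of $I$ grows by at most $|I|\delta^2$.

If $\delta\ge1$, choose $y\ne x_i$ within $\delta$ of $x_i$. The cost of each $x_j\in I$ grows by at most $\psi(x_j)+2\delta^2\le\delta^2(2+\psi(x_j))$.

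The new point $x$ pays at most $\psi(x)$ unless $c(x)=x_i$, in which case it pays at most $2\psi(x)+8\delta^2$. Altogether,
$$\sum_{x_i\in Q}\zeta_i(x)\le\delta^2(M_Q+8)+\psi(x),$$
and (a) and (b) complete the proof. ∎

## B The coupling in dimension one

Here $\lambda^{1/3}\le r\le\sqrt\lambda$ and $\lambda^{-1/12}\le|t|\le1/\varepsilon$. Since $S\varepsilon=\lambda^{7/12}r^{1/4}\ge\lambda^{2/3}$, errors of $L^2$ norm
$$\lambda t^2/r,\qquad\lambda^{2/3}|t|,\qquad\sqrt{\lambda|t|},\qquad r\log\lambda\tag{B.1}$$
are all allowed in (3.6).

Put $\omega=h'/f$ and
$$J_t(x)=\frac{f(T_tx)T_t'(x)}{f(x)}=\exp\int_0^t\omega(T_\sigma x)\,d\sigma=1+t\omega(x)+O(t^2/r^2).$$
The map $T_t$ sends $J_t\mu$ to $\mu$, and $J_t=1$ outside $B_{3/4}$. Let $p=(1-J_t)_+$ and $p^+=(J_t-1)_+$. They have a common mass $P=\int p\,d\nu=\int p^+d\nu\lesssim\lambda|t|$.

Independently for each $i$, keep $\tilde x_i=x_i$ with probability $1-p(x_i)$. Otherwise draw $\tilde x_i$ from $p^+\nu/P$. Set $y_i=T_t\tilde x_i$, which has law $\mu$. The identity $J_{-t}\circ T_t=1/J_t$ gives the symmetry in property 1. Property 2 holds because $J_t=1$ outside $B_{3/4}$ and $\omega=0$ on $B_{1/2}$.

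With the centers $T_t\hat C$, the energy changes by at most the sum (3.2) plus
$$U=\sum_i\big(\psi_t(\tilde x_i)-\psi_t(x_i)\big).$$
Given $X$, these terms are independent, and Proposition 2.1(a) gives $\mathbb E\operatorname{Var}(U\mid X)\lesssim\lambda|t|$. Moreover
$$\mathbb E[U\mid X]=\frac{\sum_ip(x_i)}P\int\psi_tp^+d\nu-\sum_ip(x_i)\psi_t(x_i).$$
We make three successive replacements, with errors measured in $L^2$.

- Replacing the ratio by $1$ costs $O(\|\sum_ip(x_i)-P\|_4)=O(|t|\sqrt{\lambda/r})=O(\sqrt{\lambda|t|})$.
- Replacing $\psi_t$ by $\psi$ costs $O(\lambda t^2/r)$.
- Replacing the last sum by $\int p\psi\,d\nu$ costs $O(\lambda^{2/3}|t|)$. This is Proposition 2.1(c), since $rp/|t|$ is bounded and Lipschitz with constants $O(1)$.

What remains is $\int\psi(J_t-1)\,d\nu$, which equals $t\int\psi\omega\,d\nu$ up to $O(\lambda t^2/r)$. For free centers, (3.6) follows with
$$F=\sum_i\dot\psi(x_i)+\int\psi\omega\,d\nu.$$

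For exemplars, some centers in $B_{3/4}$ may no longer belong to $Y^t$. Move each of them to the nearest point of $Y^t$. The largest displacement $\delta'$ is at most $\sup_{y\in B_{3/4}}\operatorname{dist}(y,Y^t)$, so $\|\delta'\|_8\lesssim\log\lambda/\lambda$. The additional cost is at most $\delta'+\delta'^2$ times the sum of $1+\psi_t(\tilde x_i)$ over all $i$ with $x_i$ or $c(x_i)$ in $B_{3/4}$. That sum has $L^4$ norm $O(\lambda r)$. The additional cost is thus $O(r\log\lambda)$ in $L^2$, which is allowed by (B.1). ∎

## C Proof of Proposition 4.2

**The line.** Write $C=\{c_1<\dots<c_m\}$ and let $a_j=c_{j+1}-c_j$. Let $a_0$ and $a_m$ be twice the distances from the extreme centers to the endpoints of $\Omega$. In sums marked with a prime, these two terms have weight $1/2$. Then $\sum'a_j=n$ and $\sum'1=m$, so
$$\mathcal E(C)=\frac1{12}{\sum}'(a_j^3-3a_j+2)=\frac1{12}{\sum}'(a_j-1)^2(a_j+2).$$

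Consider a grid interval of length $\ell$, and let $E$ be the sum of $(a_j-1)^2$ over the gaps meeting it. If $E\ge1/4$, any copy of $\psi_\Lambda$ has squared error $O(\ell)=O(\ell^2E)$ there. Otherwise use the map $\varphi$ with $\varphi(c_j)=j-1$ and slope $1/a_j$ on the $j$-th gap. On that gap, both $\varphi'-1$ and $\psi_C-\psi_\Lambda\circ\varphi$ are $O(|a_j-1|)$. By Poincaré's inequality, $\varphi$ is within squared $L^2$ distance $O(\ell^2E)$ of a translation. Gaps have bounded length, so summing over the intervals proves (i).

If $\mathcal E=o(1/n)$, then $\varphi(-1/2)=-1/2$ and $\sup|\varphi-\mathrm{id}|\lesssim\sqrt{n\mathcal E}\to0$. This proves (ii).

**A quadratic hexagon inequality.** Let $d=2$ and $\gamma=\gamma_2$. The set $\Omega$ is a fundamental domain for $n\Lambda$. Put $\tilde C=C+n\Lambda$, and let $m\le|C|$ be its number of points per period.

Cut each Voronoi cell of $\tilde C$ into triangles with apex at its center. By admissibility, these have bounded diameter. By Euler's formula on the torus, there are at most $6m$ of them per period. Their areas $A$ sum to $k$ and their apex angles $\alpha$ sum to $2\pi m$.

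If the two sides at the apex have lengths $l_1,l_2$, the second moment of the triangle about its apex is
$$\frac A6(l_1^2+l_2^2+l_1l_2\cos\alpha)=\frac A6(l_1-l_2)^2+\frac{A^2}{g(\alpha)},\qquad g(\alpha)=\frac{3\sin\alpha}{2+\cos\alpha}.$$
We have $g(\pi/3)=1/(6\gamma)$ and
$$g''(\alpha)=-\frac{6\sin\alpha\,(1-\cos\alpha)}{(2+\cos\alpha)^3}<0\qquad(0<\alpha<\pi).$$
The tangent $\bar g$ at $\pi/3$ therefore satisfies $\bar g(0)>0$ and $\bar g-g\gtrsim(\alpha-\pi/3)^2$. In particular $\sum\bar g(\alpha)\le6m\,g(\pi/3)=m/\gamma$.

The moment of a triangle $\Delta$ can be written as $2\gamma A-\gamma^2\bar g(\alpha)+e_\Delta$, where
$$e_\Delta=\frac A6(l_1-l_2)^2+\frac{(A-\gamma g(\alpha))^2}{g(\alpha)}+\gamma^2(\bar g-g)(\alpha)\ge0.$$
Summing, and using $\int_\Omega\psi_{C_*}=\gamma k$, we obtain
$$\mathcal E(C)\ge\sum_\Delta e_\Delta+\int_\Omega(\psi_C-\psi_{\tilde C})\,dx+\gamma(|C|-m).\tag{C.1}$$
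All three terms are nonnegative. If $e_\Delta$ is below a small constant $e_0$, then $\Delta$ is within $O(\sqrt{e_\Delta})$ of an equilateral triangle of area $1/6$.

**Proof of (i).** We use the following theorem [21, Theorem 3.1]. On a bounded Lipschitz domain $U\subset\mathbb R^2$, every $\varphi\in W^{1,2}(U,\mathbb R^2)$ admits a rotation $\mathcal R$ with
$$\int_U|\nabla\varphi-\mathcal R|^2\le K_U\int_U\operatorname{dist}(\nabla\varphi,SO(2))^2.\tag{C.2}$$
The constant $K_U$ is invariant under translations and dilations of $U$.

Let $U$ be an open grid square of side $\ell$, and let $E$ be the sum of $e_\Delta$ over the triangles meeting it. If $E\ge e_0$, any copy of $\psi_\Lambda$ approximates $\psi_{\tilde C}$ on $U$ with squared error $O(\ell^2)=O(\ell^2E)$.

Otherwise all these triangles are nearly equilateral, so exactly six of them meet at each vertex in $U$. Map one triangle affinely onto a triangle of the perfect honeycomb, preserving the apex and the orientation. Continue this map across edges. The continuation closes up around every vertex, and $U$ is simply connected. We thus obtain a continuous piecewise affine map $\varphi$ on $U$. On each triangle,
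$$\operatorname{dist}(\nabla\varphi,SO(2))+|\psi_{\tilde C}-\psi_\Lambda\circ\varphi|\lesssim\sqrt{e_\Delta}.$$

By (C.2) and Poincaré's inequality, there is an isometry $\iota$ with $\int_U|\varphi-\iota|^2\lesssim\ell^2E$. Since $\psi_\Lambda$ is Lipschitz, $\psi_\Lambda\circ\iota$ approximates $\psi_{\tilde C}$ with squared error $O(\ell^2E)$.

Sum over the squares meeting $\Omega$; each triangle of a period is counted $O(1)$ times. Also $\int_\Omega(\psi_C-\psi_{\tilde C})^2\lesssim\mathcal E$, by (C.1) and admissibility. This proves (i).

**Proof of (ii).** Now $\mathcal E\to0$. By (C.1), all the $e_\Delta$ tend to zero uniformly, so $\varphi$ is defined on the whole plane. Also $m=|C|$, so the translates of $C$ by $n\Lambda$ are disjoint.

Let $\Pi$ be the convex hull of $C_*$, which is a rhombus. We first show that the tessellation is uniformly $o(1)$-close to that of $\Lambda$ along $\partial\Pi$. Recenter at any sequence of lattice points on $\partial\Pi$. Along a subsequence, the tiling by translates of $\Omega$ is locally constant, and the tessellation converges locally to some perfect honeycomb.

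If the interior of a limiting hexagon meets the interior of $\Omega$, the corresponding center eventually belongs to $C$. Otherwise the integral in (C.1) would not tend to zero. By periodicity, the same holds for each translate of $\Omega$ and the corresponding translate of $C$. Hence no limiting hexagon has an interior point on $\partial\Omega$. The limiting honeycomb thus shares a full edge with that of $\Lambda$, and the two coincide.

Normalize $\varphi$ at one boundary cell and continue it along $\partial\Pi$. Each triangle encountered is sent to the nearby perfect triangle, so $\varphi=\mathrm{id}+o(1)$ uniformly on $\partial\Pi$. By the divergence theorem, the mean of $\nabla\varphi$ over $\Pi$ is $I+o(1/n)$. Inequality (C.2), followed by Poincaré's inequality with boundary values, gives
$$\int_\Pi|\nabla\varphi-I|^2=o(1),\qquad\int_\Pi|\varphi-\mathrm{id}|^2=o(n^2).$$

Consequently, outside a subset of $\Omega$ of area $o(k)$, we have $\varphi(x)=x+o(1)$ and $\nabla\varphi(x)=I+o(1)$, with $x$ and $\varphi(x)$ in the same lattice hexagon. At such points the nearest point of $\tilde C$ is $c_*(x)+o(1)$.

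Where that nearest point does not belong to $C$, the difference $\psi_C-\psi_{\tilde C}$ is at least a constant times the distance to the boundary of the cell. By (C.1), this happens on an area $o(k)$. Admissibility bounds the contribution of all the exceptional points, and (ii) follows. ∎
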